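# Sharp Bounds on the Effect of Discreteness on Normal-Copula Rank Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a normal copula with parameter $\rho$, two continuous random variables have rank correlation $(6/\pi)\arcsin(\rho/2)$. Atoms in the marginals cause a deviation from this formula. Let $D$ be the largest absolute deviation over $\rho\in[-1,1]$, and let $m_1,m_2$ be the largest probability masses of the two marginals. Avramidis, Channouf and L'Ecuyer proved that $\limsup D/(m_1+m_2)\le 42$ for discrete marginals whose masses tend to zero. We find the best constant in this result. It is the maximum of an explicit function of one variable, is less than $0.078$, and is numerically about $0.053$. We also prove that $D\le m_1+m_2$ for all nondegenerate marginals, where the constant $1$ is best possible. In the other direction, if $S$ is the sum of the cubed masses of both marginals, then $\liminf D/S\ge 1/2$ as $S\to0$, again with the best constant. Together with an explicit expansion, this leads to the order of $D$, up to absolute factors, for every pair of nondegenerate marginals.

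**Key Words:** Normal copula; NORTA; rank correlation; discrete distribution; convergence rate; simulation.

## 1 Introduction

This paper determines how far the atoms of the marginal distributions can move the rank correlation of a normal copula. We first recall the model, known in simulation as NORTA. Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. Given distribution functions $F_1$ and $F_2$, put

$$U_l=\Phi(Z_l),\qquad X_l=F_l^{-1}(U_l),\qquad r(\rho)=\mathrm{Corr}(F_1(X_1),F_2(X_2)),$$

where $F_l^{-1}(u)=\inf\{x:F_l(x)\ge u\}$. *Throughout, both marginals are nondegenerate.* They may be discrete, continuous or mixed, and their supports are unrestricted.

Fitting the model to a target rank correlation $\tilde r$ means solving $r(\rho)=\tilde r$. For continuous marginals, $r$ is the function

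$$r_{\mathrm C}(\rho)=(6/\pi)\arcsin(\rho/2),$$

so the solution is $2\sin(\pi\tilde r/6)$. The accuracy of this answer for other marginals is governed by

$$D=\|r-r_{\mathrm C}\|_\infty,$$

where $\|\cdot\|_\infty$ denotes the supremum norm over $\rho\in[-1,1]$. Let $p_{l,j}$ be the masses of the atoms of $F_l$, and set

$$m_l=\max_j p_{l,j},\quad q_l=\sum_j p_{l,j}^2,\quad s_l=\sum_j p_{l,j}^3,\quad M=m_1+m_2,\quad S=s_1+s_2,$$

with $m_l=q_l=s_l=0$ if $F_l$ is continuous.

The closest earlier result is Proposition 5 of Avramidis, Channouf and L'Ecuyer (2006): along any sequence of pairs of discrete marginals with $M\to0$,

$$\limsup D/M\le 42. \tag{1}$$

Those authors found the bound too large to certify $2\sin(\pi\tilde r/6)$ in their examples, and noted that a better bound might do so. They also suggested that the approximation needs both marginals to be nearly continuous. We know of no later improvement of (1).

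Related work addresses other questions. Channouf and L'Ecuyer (2009) treat matching with one discrete and one continuous marginal, and Avramidis (2014) bounds the error caused by truncating infinite supports. Hermite expansions of the correlation as a function of $\rho$ are used by Devroye and Letac (2010), Han and De Oliveira (2016) and Xiao (2016). Nešlehová (2007) studies rank correlation with ties, where sums of cubed masses appear as normalizing terms, and Rockel (2025) gives formulas for checkerboard-type copulas. Loginov (2026) maximizes over all discretizations of a fixed copula, as we do, but measures the departure from independence for a fixed table of scores.

We make three contributions. First, we find the best constants in terms of $M$ (Theorem 3). For all marginals,

$$D\le M\qquad\text{and}\qquad D\le\kappa^*M+2(m_1^2+m_2^2),$$

with an explicit $\kappa^*<0.078$. Neither coefficient of $M$ can be lowered. In particular, $\kappa^*$ is the best constant in (1). We also obtain the best asymptotic constant at each fixed $\rho$.

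Second, we prove the lower bound $\liminf D/S\ge1/2$ as $S\to0$, and show that $1/2$ is attained (Theorem 4).

Third, we determine the order of $D$ for each individual pair of marginals. There is an explicit function $L$, a sum of one term per marginal, such that $D$ and $\|L\|_\infty+S$ agree up to absolute factors (Corollary 1). It follows that $D\to0$ if and only if $M\to0$, which confirms the suggestion above. It also follows that $D$ has order $M^2$ for binomial, Poisson and negative binomial marginals in the central-limit regime.

Section 2.1 collects known facts, and Section 2.2 expands $r$ around $r_{\mathrm C}$. Sections 2.3 and 2.4 prove the upper and lower bounds, and Section 2.5 treats particular marginals. Section 3 draws consequences for correlation matching. Section 4 gives numerical values.

## 2 Mathematical properties

### 2.1 Background

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Define

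$$(P_\rho g)(u)=\mathbb E[g(U_2)\mid U_1=u],\qquad \xi(u)=\sqrt{12}\,(u-\tfrac12),\qquad \eta_j=(\mathrm{He}_j\circ\Phi^{-1})/\sqrt{j!},$$

where $\mathrm{He}_j$ is the $j$th probabilists' Hermite polynomial. The following facts are known.

**Theorem 1** *Let $\rho\in[-1,1]$.*

1. *For bounded nondecreasing $g_1,g_2$, the covariance of $g_1(U_1)$ and $g_2(U_2)$ is nondecreasing in $\rho$ and vanishes at $\rho=0$.*
2. *$\langle\xi,P_\rho\xi\rangle=r_{\mathrm C}(\rho)$.*
3. *The $\eta_j$, $j\ge0$, form an orthonormal basis, with $P_\rho\eta_j=\rho^j\eta_j$ and $\eta_j(1-u)=(-1)^j\eta_j(u)$.*

**Proof.** See Cario and Nelson (1996, Theorem 1) for part 1 and Kruskal (1958) for part 2. Part 3 is Mehler's expansion; see Lancaster (1957). □

By part 3, $P_\rho$ is self-adjoint, and

$$|\langle g_1,P_\rho g_2\rangle|\le|\rho|\,\|g_1\|\,\|g_2\|\quad\text{if }g_1,g_2\text{ have mean zero}. \tag{2}$$

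With part 1, this shows that $r(\rho)$ and $r_{\mathrm C}(\rho)$ both lie between $0$ and $\rho$. Hence

$$|r(\rho)-r_{\mathrm C}(\rho)|\le|\rho|. \tag{3}$$

Put $\gamma_j=\langle\xi,\eta_j\rangle$, and let $N$ be a random integer with $\Pr(N=j)=\gamma_j^2$. Then $r_{\mathrm C}(\rho)=\mathbb E\rho^N$. By the arcsine series, $\gamma_j\ne0$ exactly when $j$ is odd, the series $\sum\gamma_j^2t^j$ converges for $|t|<2$, and

$$\gamma_1^2=\frac3\pi,\qquad\gamma_3^2=\frac1{8\pi},\qquad\gamma_5^2=\frac9{640\pi}.$$

### 2.2 An expansion around the continuous case

With $a=\rho/\sqrt{2-\rho^2}$, define

$$K_\rho(u)=\Phi(a\Phi^{-1}(u))-\tfrac12-r_{\mathrm C}(\rho)(u-\tfrac12),\qquad k_\rho=\sqrt{12}\,K_\rho. \tag{4}$$

The first term is $\mathbb E[U_2\mid U_1=u]$, which also appears in the influence function of Spearman's coefficient (Croux and Dehon, 2010). Thus $k_\rho=P_\rho\xi-r_{\mathrm C}(\rho)\xi$, and $k_\rho$ is orthogonal to $1$ and to $\xi$. Moreover,

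$$K_{-\rho}(u)=K_\rho(1-u)=-K_\rho(u),\qquad K_0=K_{\pm1}=0,\qquad |K_\rho|\le\tfrac12.$$

**Lemma 1**

*(a) $\|k_\rho\|\le\min\{0.09,\ 0.51(1-|\rho|)\}$.*

*(b) If $0<\rho<1$, then $a<r_{\mathrm C}(\rho)<1$, and there is $u_\rho\in(\frac12,1)$ such that $K_\rho<0$ on $(\frac12,u_\rho)$ and $K_\rho>0$ on $(u_\rho,1)$.*

**Proof.** (a) We may take $\rho\ge0$. By Theorem 1, $\|k_\rho\|^2=\mathrm{Var}(\rho^N)$. The map $j\mapsto\rho^j$ is $(1-\rho)$-Lipschitz on the positive integers, so this variance is at most $(1-\rho)^2\,\mathrm{Var}\,N$. Here

$$\mathrm{Var}\,N=r_{\mathrm C}''(1)+r_{\mathrm C}'(1)-r_{\mathrm C}'(1)^2=\frac8{\sqrt3\,\pi}-\frac{12}{\pi^2}<0.51^2.$$

On $[0,1]$, the maxima of $(\rho-\rho^3)^2$ and $(\rho-\rho^5)^2$ are $4/27$ and $16/(25\sqrt5)$. Therefore

$$\mathrm{Var}(\rho^N)\le\mathbb E(\rho-\rho^N)^2\le\frac4{27}\gamma_3^2+\frac{16}{25\sqrt5}\gamma_5^2+\Big(1-\frac{2009}{640\pi}\Big)<0.008<0.09^2.$$

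(b) The function $g(u)=\Phi(a\Phi^{-1}(u))$ satisfies

$$g'(u)=a\exp\{(1-a^2)\Phi^{-1}(u)^2/2\}\ge a,\qquad\int_0^1g'=1. \tag{5}$$

Since $g(u)-au$ is strictly increasing, $r_{\mathrm C}(\rho)=12\,\mathrm{Cov}(U_1,g(U_1))>a$. Also $r_{\mathrm C}(\rho)\le\rho<1$. By (5), $K_\rho$ is strictly convex on $[\frac12,1]$. The sign pattern follows from $K_\rho(\frac12)=0$, $K_\rho'(\frac12)=a-r_{\mathrm C}(\rho)<0$ and $K_\rho(1)=(1-r_{\mathrm C}(\rho))/2>0$. □

We now describe a single marginal and drop its index $l$. Each atom $t$ of $F$ defines a *cell* $(F(t-),F(t)]$, whose length is the mass of the atom. Let $h=F\circ F^{-1}$ and $e(u)=h(u)-u$. On a cell $(\alpha,\beta]$ we have $h=\beta$, and we put

$$p(u)=\beta-\alpha,\qquad w(u)=\tfrac12(\alpha+\beta)-u.$$

Outside the cells, $h(u)=u$ almost everywhere, and we put $p=w=0$. Then $e=p/2+w\ge0$, and $w$ has mean zero on each cell. Integration over the cells gives

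$$\int p=q,\qquad\int p^2=s,\qquad\int e=\frac q2,\qquad\int e^2=\frac s3,\qquad\int w^2=\frac s{12}.$$

Define

$$x=\sqrt{12}\,(e-q/2),\qquad v=\|x\|.$$

Restoring the index, let

$$L_l(\rho)=\langle x_l,k_\rho\rangle=12\langle e_l,K_\rho\rangle=12\langle h_l,K_\rho\rangle,\qquad L=L_1+L_2,\qquad V=v_1^2+v_2^2. \tag{6}$$

**Lemma 2** *For $l=1,2$:*

*(a) $q_l^2\le s_l$, $\ m_l^3\le s_l\le m_l^2$, and $v_l^2=4s_l-3q_l^2\le\frac43m_l^2$.*

*(b) $|L_l(\rho)-6\langle p_l,K_\rho\rangle|\le\frac32(1-|a|)m_l^2$.*

**Proof.** (a) The first inequality is Cauchy–Schwarz. Clearly $m^3\le s\le mq\le m^2$. Finally, $v^2=12(s/3-q^2/4)\le4mq-3q^2\le\frac43m^2$.

(b) It suffices to treat $0<\rho<1$. The quantity to be bounded is $12\langle w,K_\rho\rangle$. We integrate by parts on each cell, as in the usual derivation of Sheppard's corrections:

$$12\int_\alpha^\beta wK_\rho=-6\int_\alpha^\beta(u-\alpha)(\beta-u)K_\rho'(u)\,du. \tag{7}$$

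Write $K_\rho'=(g'-a)-(r_{\mathrm C}-a)$ and sum over the cells to get

$$12\langle w,K_\rho\rangle=(r_{\mathrm C}-a)s-6\sum_{\text{cells}}\int_\alpha^\beta(u-\alpha)(\beta-u)(g'(u)-a)\,du.$$

The first term lies in $[0,(1-a)m^2]$. By (5) and $(u-\alpha)(\beta-u)\le m^2/4$, the subtracted term lies in $[0,\frac32(1-a)m^2]$. □

The standardized version of $h_l$ is $f_l=(\xi+x_l)/\sigma_l$, where $\sigma_l=\|\xi+x_l\|>0$. Thus $r(\rho)=\langle f_1,P_\rho f_2\rangle$. Decompose

$$f_l=c_l\xi+\delta_l,\qquad\delta_l\perp\xi,\qquad d_l=\|\delta_l\|,\qquad c_l^2+d_l^2=1.$$

We have $c_l>0$, because $f_l$ is nondecreasing and nonconstant. The number $d_l$ is also the distance from $\xi$ to the line spanned by $f_l$, and that line contains $\xi+x_l$. Together with the triangle inequality and $k_\rho\perp\xi$, this gives

$$d_l\le v_l,\qquad|\sigma_l-1|\le v_l,\qquad L_l(\rho)=\sigma_l\langle\delta_l,k_\rho\rangle. \tag{8}$$

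Expanding $\langle f_1,P_\rho f_2\rangle$ yields the identity

$$r-r_{\mathrm C}=\big[\langle\delta_1,P_\rho\delta_2\rangle-(1-c_1c_2)r_{\mathrm C}\big]+c_2\langle\delta_1,k_\rho\rangle+c_1\langle\delta_2,k_\rho\rangle. \tag{9}$$

By (2), the bracket is at most $|\rho|W$ in absolute value, where $W=1-c_1c_2+d_1d_2$. Since $(1-W)(c_1c_2+d_1d_2)=1-d_1^2-d_2^2$ and $0<c_1c_2+d_1d_2\le1$, we have

$$W\le d_1^2+d_2^2\quad\text{whenever }d_1^2+d_2^2\le1. \tag{10}$$

**Theorem 2** *For all nondegenerate marginals and all $\rho\in[-1,1]$,*

$$|r(\rho)-r_{\mathrm C}(\rho)-L(\rho)|\le V\le4S, \tag{11}$$

$$|r(\rho)-r_{\mathrm C}(\rho)-6\langle p_1+p_2,K_\rho\rangle|\le2(m_1^2+m_2^2). \tag{12}$$

**Proof.** We first show that

$$|r-r_{\mathrm C}-L|\le(|\rho|+1.71\|k_\rho\|)\,V. \tag{13}$$

If $V\ge1$, this follows from (3) and $|L|\le\|k_\rho\|(v_1+v_2)\le\sqrt2\,\|k_\rho\|V$.

Suppose $V<1$. By (8) and (10), the bracket in (9) is at most $|\rho|V$ in absolute value. The other two terms of (9) differ from $L$ by

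$$(c_2-\sigma_1)\langle\delta_1,k_\rho\rangle+(c_1-\sigma_2)\langle\delta_2,k_\rho\rangle.$$

We have $|c_2-\sigma_1|\le(1-c_2)+v_1\le v_2^2+v_1$, and similarly with the indices exchanged. So the absolute value of this difference is at most

$$\|k_\rho\|\,[V+v_1v_2(v_1+v_2)]\le\|k_\rho\|\,V\,(1+\sqrt{V/2})\le1.71\|k_\rho\|V.$$

This proves (13). Now (11) follows from Lemmas 1(a) and 2(a), since $1.71\times0.51<1$. By (13) and Lemma 2, the left side of (12) is at most

$$\big[\tfrac43(|\rho|+1.71\times0.09)+\tfrac32(1-|a|)\big](m_1^2+m_2^2).$$

Because $|a|\ge|\rho|/\sqrt2$, the bracket is less than $1.98$. □

**Remark 1** If ties are scored by midranks, then $e$ is replaced by $w$, so that $x=\sqrt{12}\,w$ and $v^2=s$. The same proof shows that the midrank correlation is within $2(m_1^2+m_2^2)$ of $r_{\mathrm C}$. The first-order term in (12) therefore comes from scoring each cell by its right endpoint.

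**Remark 2** Any finite family of disjoint subintervals of $(0,1)$ is, up to endpoints, the family of cells of some distribution, namely that of $h(U_1)$. Cutting the rest of $(0,1)$ into finitely many cells of length at most $\epsilon$ gives a finitely supported distribution and changes $h$ by at most $\epsilon$. As $\epsilon\to0$, the resulting changes in $D$, $M$ and $S$ tend to zero. Hence the examples below that have continuous parts can be replaced by finitely supported ones.

### 2.3 Best constants in terms of the largest masses

Define

$$\kappa(\rho)=3\int_0^1|K_\rho(u)|\,du,\qquad\kappa^*=\max_{0\le\rho\le1}\kappa(\rho). \tag{14}$$

The function $\kappa$ is continuous and even, and it vanishes only at $0$ and $\pm1$. By Lemma 1(a), $\kappa(\rho)\le\frac{\sqrt3}2\|k_\rho\|<0.078$.

**Theorem 3**

*(a) For all nondegenerate marginals and all $\rho\in[-1,1]$,*

$$|r(\rho)-r_{\mathrm C}(\rho)|\le\kappa(\rho)M+2(m_1^2+m_2^2).$$

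*(b) For $0<|\rho|<1$ and $m_1,m_2\in(0,\frac14]$, there are finitely supported marginals with these largest masses for which*

$$r(\rho)-r_{\mathrm C}(\rho)\ge\kappa(\rho)M-9(m_1^2+m_2^2).$$

*Consequently, $\kappa^*$ is the smallest constant that can replace $42$ in (1).*

*(c) For all nondegenerate marginals, $D\le M$. No smaller multiple of $M$ is a valid bound, even for finitely supported marginals.*

**Proof.** (a) The positive and negative parts of $K_\rho$ each have integral $\kappa(\rho)/6$. Since $0\le p_l\le m_l$, we get $6|\langle p_l,K_\rho\rangle|\le\kappa(\rho)m_l$. Apply (12).

(b) By Lemma 1(b) and the symmetries of $K_\rho$, the set $\{K_\rho>0\}$ consists of two intervals of total length $1/2$. Place in them as many disjoint cells of length $m_l$ as possible. At least one fits, and the uncovered part of the two intervals has length less than $2m_l$. Cut the rest of $(0,1)$ into finitely many cells of length at most $m_l^2$. Using $|K_\rho|\le\frac12$,

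$$6\langle p_l,K_\rho\rangle\ge6m_l\big(\kappa(\rho)/6-m_l\big)-\kappa(\rho)m_l^2\ge\kappa(\rho)m_l-7m_l^2.$$

Apply (12). The last assertion follows from (a), by taking for $\rho$ a maximizer of $\kappa$.

(c) By (3), we may assume $M<1$, and by symmetry $m_1\ge m_2$. Note that $d_l\le v_l\le1.16\,m_l$. We claim that $W\le M$.

If $m_1\le3/4$, then $d_l^2\le\frac43m_l^2\le m_l$, and the claim follows from (10).

Otherwise, put $\epsilon=1-m_1$, so that $m_2<\epsilon<1/4$, and write $q_1=m_1^2+q'$. All other masses of $F_1$ are at most $\epsilon$, so $s_1\le m_1^3+\epsilon q'$. Therefore

$$v_1^2\le4m_1^3-3m_1^4+(4\epsilon-6m_1^2)q'\le4m_1^3-3m_1^4,$$

$$c_1^2\ge1-v_1^2\ge\epsilon^2(1+2m_1+3m_1^2)\ge4\epsilon^2.$$

Also $d_2<0.29$, so $c_2>0.95$. The claim follows from

$$1-W=c_1c_2-d_1d_2\ge1.9\,\epsilon-1.16\,m_2\ge\epsilon-m_2=1-M.$$

Now (9) and Lemma 1(a) give

$$|r-r_{\mathrm C}|\le|\rho|W+\|k_\rho\|(d_1+d_2)\le|\rho|M+0.51\times1.16\,(1-|\rho|)M\le M.$$

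For optimality, let $F_2$ be continuous and let $F_1$ be Bernoulli with success probability $\epsilon\to0$. Then $r(1)=\sqrt{3\epsilon(1-\epsilon)}$, so $D\to1$ and $M\to1$. Remark 2 gives finitely supported examples. □

### 2.4 A lower bound and the exact order

The bound (11) leaves open the possibility that $L$ and the remainder cancel, making $D$ much smaller than $S$. The next result excludes this. Its proof examines $r$ at two values $\pm\rho$ close to $\pm1$. There, $L$ is negligible, but $P_\rho$ still averages out the oscillation of $w$ on the central cells. The cells in the tails are detected through the asymmetry that they create.

**Theorem 4** *Along any sequence of pairs of nondegenerate marginals with $S>0$ and $S\to0$,*

$$\liminf D/S\ge\tfrac12.$$

*There is such a sequence, with finite supports, along which $D/S\to\frac12$.*

**Proof.** Fix $\tau\in(0,\frac12)$. For $S<1$, put

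$$\rho=1-S^{3/5},\qquad A=\tfrac12(P_\rho-P_{-\rho}),\qquad Q(g)=\langle g,(I-A)g\rangle.$$

The operator $A$ multiplies $\eta_j$ by $\rho^j$ for odd $j$ and by $0$ for even $j$. Hence $0\le A\le I$, $\|Ag\|\le\|P_\rho g\|$ and $A\xi=P_\rho\xi$. Also, $A$ annihilates every function that is symmetric about $\frac12$.

*Step 1: reduction to one marginal.* Since $r_{\mathrm C}$ is odd and $A\ge0$,

$$r_{\mathrm C}(\rho)-D\le\tfrac12[r(\rho)-r(-\rho)]=\langle f_1,Af_2\rangle\le\tfrac12\sum_l\langle f_l,Af_l\rangle=1-\tfrac12\sum_lQ(f_l).$$

We have $Q(\xi)=1-r_{\mathrm C}(\rho)=O(S^{3/5})$. By Lemma 1(a), $\|(I-A)\xi\|\le1-r_{\mathrm C}(\rho)+\|k_\rho\|=O(S^{3/5})$. Moreover, $\|x_l\|\le2S^{1/2}$, and $\sigma_l^{-2}=1+O(S^{1/2})$ by (8). Thus

$$Q(f_l)=\sigma_l^{-2}\big[Q(\xi)+2\langle x_l,(I-A)\xi\rangle+Q(x_l)\big]=1-r_{\mathrm C}(\rho)+Q(x_l)+O(S^{11/10}),$$

and therefore

$$D\ge\tfrac12[Q(x_1)+Q(x_2)]-O(S^{11/10}). \tag{15}$$

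*Step 2: a test function.* Fix $l$ and drop it from the notation. Let $C$ be the union of the cells contained in $[\tau,1-\tau]$, and let $B$ be the union of the other cells. The measure of $B$ satisfies $|B|\le2\tau+2m$. Put $s_C=\int_Cp^2$ and $s_B=\int_Bp^2$, so that $s=s_C+s_B$. Define

$$\psi=\sqrt{12}\,w\mathbf 1_C,\qquad y=\sqrt{12}\,e\mathbf 1_B,\qquad\chi(u)=\tfrac12[y(u)+y(1-u)].$$

On each cell in $C$, the function $x-\psi$ is constant and $\psi$ has mean zero. So $\langle x,\psi\rangle=\|\psi\|^2=s_C$. Since $y\ge0$,

$$\|\chi\|^2=\langle y,\chi\rangle\ge\tfrac12\|y\|^2=2s_B.$$

Furthermore, $x-\psi=y+\sqrt3\,p\mathbf 1_C-\sqrt3\,q\ge y-\sqrt{3s}$, while $\chi\ge0$ and $\int\chi=\sqrt3\int_Bp\le\sqrt{3s|B|}$. Hence

$$\langle x-\psi,\chi\rangle\ge\|\chi\|^2-3s\sqrt{|B|}.$$

Expand $Q(x-\psi-\chi)\ge0$, using $A\chi=0$ and $Q(\psi+\chi)\le\|\psi+\chi\|^2$. This gives

$$\begin{aligned}
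Q(x)&\ge2\langle x,\psi+\chi\rangle-\|\psi+\chi\|^2-2\langle x,A\psi\rangle\\
&=s_C+2\langle x-\psi,\chi\rangle-\|\chi\|^2-2\langle x,A\psi\rangle\\
&\ge s\big(1-6\sqrt{|B|}\big)-4S^{1/2}\|P_\rho\psi\|.
\end{aligned} \tag{16}$$

*Step 3: smoothing.* Let $\|g\|=1$ and $G=P_\rho g$. Then $G$ is smooth on $(0,1)$. From $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$ and $j\rho^{2j}\le\sum_{i=1}^j\rho^i$,

$$\int_0^1G'(u)^2\,\phi(\Phi^{-1}(u))^2\,du=\sum_jj\rho^{2j}\langle g,\eta_j\rangle^2\le\frac1{1-\rho}.$$

On $C$ we have $\phi(\Phi^{-1}(u))\ge\phi_\tau:=\phi(\Phi^{-1}(\tau))$. For a cell $J\subset C$, let $G_J$ be the average of $G$ over $J$. Then $\int_J(G-G_J)^2\le m^2\int_JG'^2$. Since $\psi$ has mean zero on each cell, Cauchy–Schwarz and $m\le S^{1/3}$ give

$$|\langle P_\rho\psi,g\rangle|=\Big|\sum_{J\subset C}\int_J\psi\,(G-G_J)\Big|\le\frac{m\sqrt s}{\phi_\tau\sqrt{1-\rho}}\le\frac{S^{1/2+1/30}}{\phi_\tau}.$$

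This bounds $\|P_\rho\psi\|$. Substituting in (16) and then in (15), we get

$$\liminf D/S\ge\tfrac12\big(1-6\sqrt{2\tau}\big).$$

Letting $\tau\to0$ proves the inequality.

*Step 4: sharpness.* Fix $\tau$ again, and put $t=1-2\tau$ and $m=t/n$, with $n\to\infty$. Let $F_2$ be continuous. Let the cells of $F_1$ be $n$ cells of length $m$ filling $(\tau,1-\tau]$, followed by one cell of length $m/\sqrt3$.

On compact subintervals of $(0,1)$, the derivatives $K_\rho'$ and $K_\rho''$ are bounded uniformly in $\rho$. By (7), a cell $(\alpha,\beta]$ of length $\ell$ therefore contributes

$$6\ell\int_\alpha^\beta K_\rho-\ell^2[K_\rho(\beta)-K_\rho(\alpha)]+O(\ell^4)$$

to $L_1(\rho)$. By the antisymmetry of $K_\rho$, the $n$ equal cells together contribute $-2m^2K_\rho(1-\tau)+O(m^3)$. The last cell contributes $2m^2K_\rho(1-\tau)+O(m^3)$. So $\|L_1\|_\infty=O(m^3)$.

Here $\delta_2=0$ and $c_2=1$, so (8) and (9) give

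$$D\le1-c_1+O(m^3)\le\frac{v_1^2}{1+c_1}+O(m^3).$$

Since $c_1\to1$, $S\sim tm^2$ and $q_1\sim tm$, we obtain $\limsup D/S\le(4-3t)/2=\frac12+3\tau$. A diagonal sequence with $\tau\to0$, together with Remark 2, completes the proof. □

**Corollary 1** *There is an absolute constant $\lambda>0$ such that, for all nondegenerate marginals,*

$$\lambda\,(\|L\|_\infty+S)\le D\le\|L\|_\infty+4S. \tag{17}$$

*In particular, $D\to0$ along a sequence if and only if $M\to0$. Marginals with $n_1$ and $n_2$ support points have $D\ge\lambda(n_1^{-2}+n_2^{-2})$.*

**Proof.** We first show that $D\to0$ implies $M\to0$. Suppose not. After passing to a subsequence and relabeling, $D\to0$ while $m_1$ is bounded away from zero. Since $\|f_1-f_2\|^2=2(1-r(1))\le2D$,

$$\Big|\sum_j\langle f_1,\eta_j\rangle^2\rho^j-r_{\mathrm C}(\rho)\Big|=|\langle f_1,P_\rho f_1\rangle-r_{\mathrm C}(\rho)|\le D+\sqrt{2D}\to0.$$

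By the continuity theorem for probability generating functions, $\langle f_1,\eta_j\rangle^2\to\gamma_j^2$ for every $j$. Along a further subsequence, $f_1$ converges weakly to a function $f$ with coefficients $\pm\gamma_j$. This $f$ has mean zero and norm one.

Because $\sum\gamma_j^2(5/4)^{2j}<\infty$, we can write $f=P_{4/5}\,g$ with $g\in L^2(0,1)$. So $f\circ\Phi$ is a Gaussian convolution, and hence real analytic. On the other hand, along a further subsequence the largest cells of $F_1$ all contain one fixed open interval. The functions $f_1$, and therefore $f$, are constant on that interval. By analyticity $f$ is constant, a contradiction.

Next, $\inf D/S>0$ over all pairs with $S>0$. Otherwise some sequence has $D/S\to0$. As $S\le2$, this forces $D\to0$, hence $M\to0$ and $S\to0$, contradicting Theorem 4.

By (11), $|D-\|L\|_\infty|\le4S$. This gives the upper bound in (17). It also gives $\|L\|_\infty+S\le D+5S$, and so the lower bound. The remaining assertions follow from Theorem 3(c) and from $s_l\ge n_l^{-2}$, which is Hölder's inequality. □

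### 2.5 When the first-order term vanishes

Theorem 3(b) shows that the order $M$ in (1) can occur. The next result says exactly when it does not. The hypothesis of part (a) always holds along a subsequence, because $0\le(p_1+p_2)/M\le1$.

**Proposition 1**

*(a) Suppose that $M>0$, $M\to0$ and $(p_1+p_2)/M\to\omega$ weakly in $L^2(0,1)$. Then $(r(\rho)-r_{\mathrm C}(\rho))/M\to6\langle\omega,K_\rho\rangle$ uniformly in $\rho$. We have $D=o(M)$ if and only if $\omega(u)-\omega(1-u)$ is almost everywhere a constant multiple of $u-\frac12$.*

*(b) If each marginal is symmetric about some point, then $D\le2(m_1^2+m_2^2)$.*

*(c) Let $F_l$ be the $n_l$-fold convolution of a fixed nondegenerate distribution on the integers with maximal span $1$ and finite third absolute moment. As $n_1,n_2\to\infty$, both $D$ and $M^2$ have exact order $1/n_1+1/n_2$.*

**Proof.** (a) The set $\{K_\rho:|\rho|\le1\}$ is compact in $L^2(0,1)$, so weak convergence is uniform on it. The limit then follows from (12). Moreover,

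$$\langle\omega,k_\rho\rangle=\sum_j\gamma_j\big(\langle\omega,\eta_j\rangle-\langle\omega,\xi\rangle\gamma_j\big)\rho^j.$$

Since $\gamma_j\ne0$ exactly for odd $j$, this vanishes for all $\rho$ if and only if the antisymmetric part of $\omega$ is a multiple of $\xi$.

(b) Here $p_l(u)=p_l(1-u)$ almost everywhere, so $\langle p_l,K_\rho\rangle=0$. Apply (12).

(c) Drop the index $l$. Let $\mu$ and $\nu^2$ be the mean and variance of one summand, and put $z_j=(j-n\mu)/(\nu\sqrt n)$. Under our hypotheses, the Berry–Esseen theorem and the local limit theorem with remainder (Petrov, 1975, Chapters V and VII) state that

$$\sup_j|F(j)-\Phi(z_j)|=O(n^{-1/2}),\qquad\sup_j\Big|\Pr(X=j)-\frac{\phi(z_j)}{\nu\sqrt n}\Big|=O(n^{-1}).$$

In particular, $m$ has exact order $n^{-1/2}$. For $u$ in the cell of $j$, we get $|u-\Phi(z_j)|\le\epsilon$, with $\epsilon=O(n^{-1/2})$ independent of $j$.

Let $H=\phi\circ\Phi^{-1}$, extended by zero outside $(0,1)$. Then $|H(u)-\phi(z_j)|\le\int_{u-\epsilon}^{u+\epsilon}|H'|$, and the integral of the right side over $u$ is at most $4\epsilon\phi(0)$. Hence

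$$\int_0^1\Big|p-\frac H{\nu\sqrt n}\Big|=O(n^{-1}).$$

As $H$ is symmetric about $\frac12$, it follows that $\langle p,K_\rho\rangle=O(n^{-1})$ uniformly in $\rho$. So (12) gives the upper bound on $D$. The same display shows that $q$ has exact order $n^{-1/2}$. The lower bound follows from $s\ge q^2$ and (17). □

Part (c) covers binomial and negative binomial marginals with a fixed probability parameter and a size parameter proportional to $n_l$. It also covers Poisson marginals with mean proportional to $n_l$.

## 3 Solution methods

Let $\tilde r\in[r(-1),r(1)]$ be a target. The simplest approximate solution of $r(\rho)=\tilde r$ is $\rho_0=2\sin(\pi\tilde r/6)$. If $\rho^*$ is an exact solution, then $r_{\mathrm C}(\rho_0)=\tilde r=r(\rho^*)$. Since $r_{\mathrm C}'\ge3/\pi$,

$$|r(\rho_0)-\tilde r|\le D,\qquad|\rho_0-\rho^*|\le(\pi/3)D.$$

Theorem 3 and Proposition 1(b) turn these inequalities into guarantees expressed in terms of $m_1$ and $m_2$.

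For more accuracy, keep every term of (9) except the one that couples $\delta_1$ and $\delta_2$:

$$\hat r(\rho)=c_1c_2\,r_{\mathrm C}(\rho)+\frac{c_2}{\sigma_1}L_1(\rho)+\frac{c_1}{\sigma_2}L_2(\rho).$$

The factor $c_1c_2$ is analogous to Pearson's (1913) correction for broad categories.

**Proposition 2** *Let $\hat\rho$ be any solution of $\hat r(\rho)=\tilde r$ if $|\tilde r|\le c_1c_2$, and let $\hat\rho=\mathrm{sign}(\tilde r)$ otherwise. Then*

$$|r(\hat\rho)-\tilde r|\le v_1v_2\le\tfrac43m_1m_2.$$

**Proof.** By (8) and (9), $r-\hat r=\langle\delta_1,P_\rho\delta_2\rangle$, so $\|r-\hat r\|_\infty\le v_1v_2$. The function $\hat r$ is continuous, with $\hat r(\pm1)=\pm c_1c_2$. Thus a solution exists in the first case, and it satisfies the bound. If $\tilde r>c_1c_2$, then $0\le r(1)-\tilde r\le r(1)-\hat r(1)\le v_1v_2$. The case $\tilde r<-c_1c_2$ is symmetric. Lemma 2(a) gives the second inequality. □

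To evaluate $\hat r$, we use the function $T(z,a)=\int_z^\infty\phi(t)[\Phi(at)-\frac12]\,dt$ of Owen (1956). By (4),

$$\Gamma_\rho(u):=\int_u^1K_\rho=T(\Phi^{-1}(u),a)-\tfrac12r_{\mathrm C}(\rho)\,u(1-u).$$

Suppose $F_l$ has $n_l$ support points, listed in increasing order, and put $b_{l,j}=\sum_{i<j}p_{l,i}$. Then $h_l(u)=\sum_jp_{l,j}\mathbf 1\{u>b_{l,j}\}$, so

$$L_l(\rho)=12\sum_jp_{l,j}\Gamma_\rho(b_{l,j}),\qquad\sigma_lc_l=6\sum_jp_{l,j}b_{l,j}(1-b_{l,j}),\qquad\sigma_l^2=12\,\mathrm{Var}\,F_l(X_l).$$

One evaluation of $\hat r$ thus involves $O(n_1+n_2)$ terms. The exact formula for $r$ in Avramidis et al. (2006) involves $n_1n_2$ terms.

## 4 Numerical examples

The values in this section are rounded evaluations of the formulas above. None of the preceding proofs depends on them.

For $0<\rho<1$, Lemma 1(b) gives $\kappa(\rho)=6[2\Gamma_\rho(u_\rho)-\Gamma_\rho(\frac12)]$. Table 1 was obtained from this formula and the power series of $T$. The maximum occurs near $\rho=0.62$ and is $\kappa^*\approx0.053$, about $790$ times smaller than the constant in (1).

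*Table 1: The best first-order constant at fixed $\rho$.*

| $\rho$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| $\kappa(\rho)$ | 0.012 | 0.024 | 0.034 | 0.043 | 0.050 | 0.053 | 0.051 | 0.044 | 0.028 |

Table 2 revisits two examples of Avramidis et al. (2006), in which both marginals are $\mathrm{Bin}(n,1/2)$. The quantity $42M$ exceeds the trivial bound $1$ in both. For $n=1000$, Proposition 1(b) guarantees that $2\sin(\pi\tilde r/6)$ matches every feasible target to within $0.0026$. The last column is the deviation at $\rho=-1$ reported in that paper, and is therefore a lower bound on $D$ up to rounding.

*Table 2: Binomial marginals. The two new upper bounds are rounded up.*

| $n$ | $42M$ | Bound on $D$, Prop. 1(b) | Bound on the error of $\hat\rho$, Prop. 2 | $S/2$ | $1+r(-1)$ |
|---|---|---|---|---|---|
| 100 | 6.69 | 0.026 | 0.0052 | 0.0037 | 0.0029 |
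| 1000 | 2.12 | 0.0026 | 0.00052 | 0.00037 | 0.0003 |

## 5 Conclusion

For nondegenerate marginals, we determined the best constant in the bound of $D$ by $m_1+m_2$. It is $1$ over all marginals and $\kappa^*$ in the limit of vanishing masses. We also found the best asymptotic lower bound in terms of $S$, and showed that $D$ always has the order of $\|L\|_\infty+S$. The upper bounds give nonasymptotic guarantees for the arcsine approximation and for a correction of it that needs only single sums.

Some questions remain. The constant $\lambda$ in Corollary 1 comes from a compactness argument and is not explicit. We did not optimize the second-order coefficient $2$ in Theorem 3(a). Our results concern rank correlation only, and sharp analogues for linear correlation would have to account for the tails of the marginals.

## References

Avramidis, A. N. 2014. Constructing discrete unbounded distributions with Gaussian-copula dependence and given rank correlation. *INFORMS Journal on Computing* **26** 269–279.

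Avramidis, A. N., N. Channouf, P. L'Ecuyer. 2006. Efficient correlation matching for normal-copula dependence when univariate marginals are discrete. *Les Cahiers du GERAD* G–2006–70. Journal version: *INFORMS Journal on Computing* **21** (2009) 88–106. Our numbering refers to the report.

Cario, M. C., B. L. Nelson. 1996. Autoregressive to anything: Time series input processes for simulation. *Operations Research Letters* **19** 51–58.

Channouf, N., P. L'Ecuyer. 2009. Fitting a normal copula for a multivariate distribution with both discrete and continuous marginals. *Proceedings of the 2009 Winter Simulation Conference*. IEEE.

Croux, C., C. Dehon. 2010. Influence functions of the Spearman and Kendall correlation measures. *Statistical Methods and Applications* **19** 497–515.

Devroye, L., G. Letac. 2010. Copulas in three dimensions with prescribed correlations. arXiv:1004.3146.

Han, Z., V. De Oliveira. 2016. On the correlation structure of Gaussian copula models for geostatistical count data. *Australian and New Zealand Journal of Statistics* **58** 47–69.

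Kruskal, W. 1958. Ordinal measures of association. *Journal of the American Statistical Association* **53** 814–861.

Lancaster, H. O. 1957. Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* **44** 289–292.

Loginov, K. V. 2026. Worst-case bias of the independence assumption for functions of two ordinal variables. arXiv:2611.24439.

Nešlehová, J. 2007. On rank correlation measures for non-continuous random variables. *Journal of Multivariate Analysis* **98** 544–567.

Owen, D. B. 1956. Tables for computing bivariate normal probabilities. *Annals of Mathematical Statistics* **27** 1075–1090.

Pearson, K. 1913. On the measurement of the influence of "broad categories" on correlation. *Biometrika* **9** 116–139.

Petrov, V. V. 1975. *Sums of Independent Random Variables*. Springer-Verlag, Berlin.

Rockel, M. 2025. Measures of association for approximating copulas. arXiv:2505.08045.

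Xiao, Q. 2016. Calculating correlation coefficient for Gaussian copula. arXiv:1608.00738.
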